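\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for Federated Sparse Orthogonal\\ Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Zhu, Xiu, Xiong, and Liu for federated sparse orthogonal nonnegative matrix factorization (ONMF). That theorem bounds the averaged stationarity residual by an $O(1/T)$ term plus a constant error. We compare the local iterates with a proximal path joining two consecutive server iterates. Every point of this path lies within one server step of both endpoints, so a single scalar inequality controls client drift. No recursion over local iterations and no subgradient bound are needed. One descent inequality then yields the theorem under its original parameter conditions and with its original constants. It also removes the constant error and shows that the residuals are summable.
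\end{abstract}

\section{Introduction}\label{sec1}

Nonnegative matrix factorization represents a data matrix $X\ge0$ approximately as $UV$, where the factors are nonnegative and have a small inner dimension. Requiring orthonormal columns in $U$ gives orthogonal nonnegative matrix factorization (ONMF), a standard model for clustering \cite{ding},
\[
\min_{U,V}\ \|X-UV\|_F^2\quad\text{s.t.}\quad U\ge0,\ U^\top U=I,\ V\ge0 .
\]

\subsection{Federated Setting}

Zhu et al.\ \cite{zhu} study a version in which client $p=1,\dots,m$ owns a data block $X_p\in\mathbb R_+^{d_p\times n}$ and a basis $U_p\in\mathbb R^{d_p\times r}$, while all clients share a row sparse factor $V\in\mathbb R^{r\times n}$. With $\mu>0$, their model is
\begin{equation}\label{model}
\min_{\{U_p\},V}\ \frac1m\sum_{p=1}^m\|X_p-U_pV\|_F^2+\mu\|V\|_{2,1}
\quad\text{s.t.}\quad U_p\ge0,\ U_p^\top U_p=I,\ V\ge0 .
\end{equation}
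Their algorithm makes several local alternating updates in each communication round. Their main result \cite[Theorem~3]{zhu} states that the stationarity residuals $R^s$ satisfy
\begin{equation}\label{old}
\frac1T\sum_{s=1}^TR^s\le\Big(\frac1{c_1}+\kappa\Big)\frac{\Phi^1-\underline\Phi}{T}
+\Big(\frac{c_4}{c_1}+\kappa c_4+b_1\Big)c_h^2 .
\end{equation}
Here $\Phi^s$ is an auxiliary function with infimum $\underline\Phi$, the constants $c_1,c_4,b_1,\kappa$ are explicit and positive, and $c_h$ is an assumed bound on the subgradients produced by the proximal steps.

\subsection{Overview of Related Works}

Karimireddy et al.\ \cite{scaffold} used control variates to correct client drift in smooth problems. For composite problems, Zhang et al.\ \cite{zhang} combined a gradient correction with the averaging of pre-proximal variables. Their analysis is the closest predecessor of \cite{zhu}, which adds the nonconvex blocks $U_p$. Qiu et al.\ \cite{qiu} treated a related method with compressed communication. All three analyses assume a subgradient bound and leave a corresponding error term.

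Other algorithms are known to avoid this term. Huang et al.\ \cite{huang} use normal map updates and a multistep Lyapunov analysis, and Dai et al.\ \cite{dai} solve local subproblems to a relative accuracy. These results do not cover the iteration of \cite{zhu}, and we know of no other proof of \eqref{old}.

The proof in \cite{zhu} has three sources of complexity. Firstly, it passes from the local step size to the server step size by bounding a difference of subgradients, which introduces $c_h$. Secondly, it solves a recursion over local iterations for the drift from the old server iterate, and then transfers the result to the new one. Thirdly, it carries nine parameter-dependent coefficients through separate estimates for $V$ and $U_p$. Can these steps be avoided without weakening the theorem?

\subsection{Our Contributions}

We answer this question affirmatively.
\begin{enumerate}
\item[(i)] \textbf{(Drift without recursion)} We compare the local copies with the proximal path in the direction that the server actually takes. An elementary property of this path (Lemma~\ref{path}) bounds the largest distance to both server iterates at once (Lemma~\ref{drift}). This comparison is the new ingredient.
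\item[(ii)] \textbf{(One descent inequality)} Both residuals are controlled together by completing one square with numerical coefficients (Theorem~\ref{main}).
\item[(iii)] \textbf{(No residual error)} We obtain \eqref{old} without its second term and without assuming that $c_h$ exists. The same holds for the other two theorems of \cite{zhu} (Theorem~\ref{recover}).
\end{enumerate}
The algorithm, the residuals, and the auxiliary function are taken from \cite{zhu,zhang}. We also keep two standard arguments used in \cite{zhu}: the comparison of an inexact proximal step with an exact one, as in \cite{reddi}, and the decrease and optimality estimates for a proximal block update, as in \cite{attouch}. Both are proved below.

\subsection{Organization}

Section~\ref{sec2} fixes notation and proves the path lemma. Section~\ref{sec3} recalls the algorithm and proves its convergence, with two short lemmas verified in the appendices. Section~\ref{sec4} closes the paper.

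\section{Notations and Preliminaries}\label{sec2}

\subsection{Notations}

We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|V\|_{2,1}$ for the sum of the Euclidean norms of the rows of $V$. A boldface letter is a tuple $\mathbf Y=(Y_1,\dots,Y_m)$ with one matrix per client, normed by
\[
\|\mathbf Y\|^2=\frac1m\sum_{p=1}^m\|Y_p\|_F^2 .
\]
A single matrix $Y$ is identified with $(Y,\dots,Y)$, so $\|Y\|=\|Y\|_F$. On tuples of $r\times n$ matrices, the average $\Pi\mathbf Y=\frac1m\sum_pY_p$ is an orthogonal projection. Hence neither $\Pi$ nor $I-\Pi$ increases the norm. Finally, $\mathcal O_p=\{U\in\mathbb R^{d_p\times r}:U\ge0,\ U^\top U=I\}$, and $N_{\mathcal O_p}$ is its limiting normal cone.

\subsection{Preliminaries}

Let $h(V)=\mu\|V\|_{2,1}$ for $V\ge0$ and $h(V)=+\infty$ otherwise. This function is proper, closed, and convex. For $t>0$, its proximal mapping
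\[
\mathcal P_t(Z)=\arg\min_Y\Big\{h(Y)+\frac1{2t}\|Y-Z\|^2\Big\}
\]
is nonexpansive, and
\begin{equation}\label{opt}
Y=\mathcal P_t(V-tD)\quad\Longrightarrow\quad \frac{V-Y}{t}-D\in\partial h(Y).
\end{equation}
It is classical that the length of a proximal gradient step is nondecreasing in the step size; see \cite{nesterov} and \cite[Chapter~10]{beck}. We need the following variant, which refers to both ends of the step.

\begin{lemma}\label{path}
Fix $V,D\in\mathbb R^{r\times n}$ and let $Y_t=\mathcal P_t(V-tD)$. If $0<t<\eta$, then
\[
\|V-Y_t\|^2+\|Y_t-Y_\eta\|^2\le\|V-Y_\eta\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{opt} and the monotonicity of $\partial h$,
\[
0\le\Big\langle\frac{V-Y_t}{t}-\frac{V-Y_\eta}{\eta},\,Y_t-Y_\eta\Big\rangle
=\Big(\frac1t-\frac1\eta\Big)\langle V-Y_t,Y_t-Y_\eta\rangle-\frac1\eta\|Y_t-Y_\eta\|^2 .
\]
Thus $\langle V-Y_t,Y_t-Y_\eta\rangle\ge0$, which is equivalent to the claim.
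\end{proof}

\section{The Federated Alternating Minimization Algorithm}\label{sec3}

Put $f_p(U,V)=\|X_p-UV\|_F^2$ and $F(\mathbf U,V)=\frac1m\sum_pf_p(U_p,V)+h(V)$, and let $F^\star$ be the optimal value of \eqref{model}. The algorithm of \cite{zhu} uses $\tau\ge1$ local iterations, step sizes $\alpha,\eta_g>0$, and a proximal parameter $\rho>0$. Set
\[
a=\alpha\tau,\qquad\eta=\eta_ga .
\]
Our $\eta$, $\rho$, and $\mathcal P_t$ are written $\tilde\eta$, $\rho_1$, and $\mathcal P_{t\mu}$ in \cite{zhu}. The iteration starts from $U_p^{1,0}\in\mathcal O_p$, $V^1\ge0$, and $C_p^1=0$. In round $s$, each client sets $\widehat V_p^{s,0}=V_p^{s,0}=V^s$ and alternates the next two updates for $k=0,\dots,\tau-1$.

\subsection{Update of the local matrix $U_p$}

The basis $U_p^{s,k+1}$ is obtained from
\begin{equation}\label{Ustep}
\min_{U\in\mathcal O_p}\ f_p(U,V_p^{s,k})+\frac\rho2\|U-U_p^{s,k}\|_F^2 .
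\end{equation}
We write $\Delta U_p^{s,k}=U_p^{s,k+1}-U_p^{s,k}$. The following round begins with $U_p^{s+1,0}=U_p^{s,\tau}$.

\subsection{Update of the local copy $V_p$}

With $G_p^{s,k}=\nabla_Vf_p(U_p^{s,k+1},V_p^{s,k})$, the client computes
\begin{equation}\label{Vstep}
\widehat V_p^{s,k+1}=\widehat V_p^{s,k}-\alpha(G_p^{s,k}+C_p^s),\qquad
V_p^{s,k+1}=\mathcal P_{(k+1)\alpha}(\widehat V_p^{s,k+1}).
\end{equation}
Its mean gradient over the round is $G_p^s=\frac1\tau\sum_{k=0}^{\tau-1}G_p^{s,k}$.

\subsection{Update of the shared matrix $V$}

The round ends with
\[
\overline V^{s+1}=V^s+\eta_g(\Pi\widehat{\mathbf V}^{s,\tau}-V^s),\qquad
V^{s+1}=\mathcal P_\eta(\overline V^{s+1}),\qquad
C_p^{s+1}=\frac{V^s-\overline V^{s+1}}{\eta}-G_p^s .
\]
By \eqref{Vstep}, $\overline V^{s+1}=V^s-\eta\Pi(\mathbf G^s+\mathbf C^s)$. Hence $\Pi\mathbf C^{s+1}=\Pi\mathbf C^s=\dots=0$, and
\begin{equation}\label{server}
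V^{s+1}=\mathcal P_\eta(V^s-\eta\Pi\mathbf G^s),\qquad \mathbf C^{s+1}=\Pi\mathbf G^s-\mathbf G^s .
\end{equation}

\subsection{Convergence Analysis}

We keep the first two of the three assumptions in \cite{zhu}.

\begin{assumption}\label{a1}
There is $L_1>0$ such that $\|\nabla_Uf_p(U,V)-\nabla_Uf_p(U,V')\|_F\le L_1\|V-V'\|_F$ for all $p$, all $U\in\mathcal O_p$, and all iterates $V,V'$.
\end{assumption}

\begin{assumption}\label{a2}
Each $U_p^{s,k+1}$ is a global minimizer of \eqref{Ustep}.
\end{assumption}

In \cite{zhu}, $L_1$ is the largest of the clients' constants, and Assumption~\ref{a2} is imposed through an exact penalty condition. For $U\in\mathcal O_p$ we have $\nabla_Vf_p(U,V)=2V-2U^\top X_p$. This gradient is $2$-Lipschitz in $V$ and $L_3$-Lipschitz in $U$, where $L_{3,p}=2\|X_p\|_F$ and $L_3=\max_pL_{3,p}$.

Let $H_p^s=\nabla_Vf_p(U_p^{s,0},V^s)$ and $\widetilde V^{s+1}=\mathcal P_\eta(V^s-\eta\Pi\mathbf H^s)$. The stationarity residual is $R^s=R_V^s+R_U^s$, where
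\[
R_V^s=\frac{\|\widetilde V^{s+1}-V^s\|^2}{\eta^2},\qquad
R_U^s=\frac1m\sum_{p=1}^m\operatorname{dist}^2\big(0,\nabla_Uf_p(U_p^{s,\tau},V^s)+N_{\mathcal O_p}(U_p^{s,\tau})\big).
\]
With $\mathbf E^s=\mathbf H^s+\mathbf C^s-\Pi\mathbf H^s$ and $e_s=a\|\mathbf E^s\|$, the auxiliary function is
\[
\Phi^s=F(\mathbf U^{s,0},V^s)-F^\star+\frac{e_s^2}{\eta},\qquad \underline\Phi=\inf_s\Phi^s\ge0 .
\]

\begin{remark}
These are the quantities of \cite{zhu}. There, $a\mathbf E^s$ is written $\Lambda^s-\overline\Lambda^s$, which we read at $s=1$ with $\mathbf C^1=0$. Also, $R_V^s$ is written $\|\widetilde\nabla h(\widetilde V^{s+1})+\Pi\mathbf H^s\|^2$, with the subgradient given by \eqref{opt}. Feasibility of $U_p^{1,0}$ is used in that analysis as well.
\end{remark}

Fix a round $s$. We measure the server step, the movement of the bases, and the drift by
\[
w=\|V^{s+1}-V^s\|,\qquad
u=\Big(\sum_{k=0}^{\tau-1}\|\Delta\mathbf U^{s,k}\|^2\Big)^{1/2},\qquad
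d=\max_{\substack{0\le k<\tau\\ j\in\{s,s+1\}}}\|\mathbf V^{s,k}-V^j\|,
\]
and we put $\delta=2d+L_3\sqrt\tau\,u$. The next lemma bounds the drift in terms of $\delta$. Since $a$ will be small, the resulting inequality can be solved for $d$.

\begin{lemma}\label{drift}
If $\eta_g\ge1$, then
\[
\|\mathbf G^s-\mathbf H^s\|\le\delta,\qquad e_{s+1}\le a\delta,\qquad d\le w+e_s+2a\delta .
\]
\end{lemma}

The same number $d$ controls the basis updates. The following estimates correspond to Lemmas~4 and~5 of \cite{zhu}.

\begin{lemma}\label{basis}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
F(\mathbf U^{s,0},V^{s+1})-F(\mathbf U^{s+1,0},V^{s+1})\ge\frac\rho2u^2-L_1\sqrt\tau\,ud,\qquad
\sqrt{R_U^s}\le\rho u+L_1d .
\]
\end{lemma}

Appendices~\ref{appA} and~\ref{appB} contain the two proofs. We can now state the descent inequality.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let
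\begin{equation}\label{cond}
\eta\le\frac1{20},\qquad\eta_g\ge\frac32,\qquad
\rho\ge\tau\eta\max\Big\{72L_1^2,\ \Big(4+\frac8{\eta_g^2}\Big)L_3^2\Big\}.
\end{equation}
Then every round satisfies
\begin{equation}\label{descent}
\Phi^s-\Phi^{s+1}\ge\frac\eta2R_V^s+\frac1{8\rho}R_U^s+\frac{e_s^2}{9\eta}+\frac{\rho u^2}{72}.
\end{equation}
In particular, $\sum_{s=1}^\infty R^s\le\max\{2/\eta,8\rho\}\,(\Phi^1-\underline\Phi)$, and $R^s\to0$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The decrease due to the shared matrix.}
Let $W=V^{s+1}-V^s$, $\widetilde W=\widetilde V^{s+1}-V^s$, $G=\Pi\mathbf G^s$, and $H=\Pi\mathbf H^s$. By \eqref{opt} and \eqref{server},
\[
h(\widetilde V^{s+1})-h(V^{s+1})\ge\langle W/\eta+G,\,W-\widetilde W\rangle,\qquad
h(V^s)-h(\widetilde V^{s+1})\ge\langle\widetilde W/\eta+H,\,\widetilde W\rangle .
\]
The smooth part of $F(\mathbf U^{s,0},\cdot)$ changes by exactly $\langle H,W\rangle+w^2$ from $V^s$ to $V^{s+1}$. Therefore
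\begin{align}
F(\mathbf U^{s,0},V^s)-F(\mathbf U^{s,0},V^{s+1})
&\ge\frac{\|\widetilde W\|^2+w^2+\|W-\widetilde W\|^2}{2\eta}+\langle G-H,W-\widetilde W\rangle-w^2\notag\\
&\ge\frac\eta2R_V^s+\frac9{20\eta}w^2-\frac\eta2\delta^2,\label{Vdescent}
\end{align}
by Young's inequality, $\|G-H\|\le\delta$, and $\eta\le1/20$.

\textbf{Step 2: The size of the drift.}
Set
\[
z=u\sqrt{\eta\rho/8},\qquad\lambda=\sqrt{\eta^2/2+a^2},\qquad M=\tfrac9{20}w^2+e_s^2+z^2 .
\]
Since $a\le\frac23\eta$, we have $\frac43a\le\lambda\le\eta\le\frac1{20}$. The condition on $\rho$ reads $\eta\rho\ge8\tau\lambda^2L_3^2$ and $\rho\ge72\tau\eta L_1^2$. Together with the residual bound in Lemma~\ref{basis}, this gives
\begin{equation}\label{scaled}
\lambda\delta\le z+\frac d{10},\qquad
\eta L_1\sqrt\tau\,u\le\frac z3,\qquad
\frac{\eta}{8\rho}R_U^s\le\Big(z+\frac d{24}\Big)^2 .
\end{equation}
Lemma~\ref{drift} now yields $d\le w+e_s+\frac32(z+\frac d{10})$, that is, $\frac{17}{20}d\le w+e_s+\frac32z$. By the Cauchy--Schwarz inequality,
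\begin{equation}\label{dM}
d^2\le\Big(\frac{20}{17}\Big)^2\Big(\frac{20}9+1+\frac94\Big)M\le8M .
\end{equation}

\textbf{Step 3: The decrease of the auxiliary function.}
Add \eqref{Vdescent} to the first inequality of Lemma~\ref{basis}, and use $e_{s+1}\le a\delta$ and $\eta\rho u^2/2=4z^2$. The result is
\[
\eta(\Phi^s-\Phi^{s+1})\ge\frac{\eta^2}2R_V^s+M+3z^2-\eta L_1\sqrt\tau\,ud-\lambda^2\delta^2 .
\]
Hence, by \eqref{scaled} and \eqref{dM},
\begin{align*}
\eta\Big(\Phi^s-\Phi^{s+1}-\frac\eta2R_V^s-\frac1{8\rho}R_U^s\Big)
&\ge M+3z^2-\frac{zd}3-\Big(z+\frac d{10}\Big)^2-\Big(z+\frac d{24}\Big)^2\\
&=M+\Big(z-\frac{37}{120}d\Big)^2-\frac{1538}{14400}d^2
\ \ge\ M-\frac{d^2}9\ \ge\ \frac M9 .
\end{align*}
Since $M\ge e_s^2+\eta\rho u^2/8$, this proves \eqref{descent}. Summing over $s$ gives the last assertion.
\end{proof}

It remains to check that the parameter range and constants of Theorem~\ref{main} are at least as good as those of \cite{zhu}. In our notation, the conditions there are
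\begin{equation}\label{oldcond}
\eta\le\frac1{20},\qquad\eta_g\ge\frac32,\qquad
\rho>\max\{72\tau\eta L_1^2,\ 8L_3^2\Theta,\ 8\sqrt3\,L_1L_3a\tau\},
\end{equation}
where $\Theta=\eta\big(\frac{\tau+1}2+48a^2\tau\big)+\big(2a^2(\tau-1)+192a^4\tau\big)/\eta$. The constant $\kappa$ in \eqref{old} is the maximum of three ratios, one of which is $b_4/c_3$, and
\begin{gather*}
c_1=\eta\Big(\frac12-2\eta-24a^2\Big)-\frac{96a^4}\eta-\frac{12\tau a^2L_1^2}\rho,\\
c_3=\frac\rho{4L_3^2}-\Theta-\frac{24a^2\tau^2L_1^2}\rho,\qquad
b_4=24a^2\tau^2L_1^2+\frac{2\rho^2}{\min_pL_{3,p}^2}.
\end{gather*}
As in \cite{zhu}, these formulas presuppose that every $X_p$ is nonzero.

\begin{theorem}\label{recover}
Let Assumptions~\ref{a1} and~\ref{a2} and the conditions \eqref{oldcond} hold. Then $c_1>0$, and for every $T\ge1$,
\[
\frac1T\sum_{s=1}^TR_V^s\le\frac{\Phi^1-\underline\Phi}{c_1T},\qquad
\frac1T\sum_{s=1}^TR_U^s\le\frac{\kappa(\Phi^1-\underline\Phi)}{T},\qquad
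\frac1T\sum_{s=1}^TR^s\le\Big(\frac1{c_1}+\kappa\Big)\frac{\Phi^1-\underline\Phi}T .
\]
Moreover, with $A_s=\frac1m\sum_{p,k}L_{3,p}^2\|\Delta U_p^{s,k}\|_F^2$, there are $c_2',c_3'>0$ independent of $T$ such that
\[
\frac1T\sum_{s=1}^T\big(c_1R_V^s+c_2'e_s^2+c_3'A_s\big)\le\frac{\Phi^1}T .
\]
\end{theorem}

\begin{proof}
The conditions \eqref{oldcond} imply \eqref{cond}, because
\[
\frac{8\Theta}\eta\ge4(\tau+1)+\frac{16(\tau-1)}{\eta_g^2}
=\tau\Big(4+\frac8{\eta_g^2}\Big)+4+\frac{8(\tau-2)}{\eta_g^2}
\ge\tau\Big(4+\frac8{\eta_g^2}\Big).
\]
From $a\le\frac23\eta\le\frac1{30}$ and $\rho>72\tau\eta L_1^2$ we get $\frac12\ge c_1/\eta\ge\frac12-\frac1{10}-\frac2{75}-\frac{32}{675}-\frac2{27}>0$. By \eqref{oldcond}, each term subtracted in $c_3$ is less than $\rho/(8L_3^2)$, so $0<c_3\le\rho/(4L_3^2)$. Since $b_4\ge2\rho^2/L_3^2$, it follows that
\[
\frac1{c_1}\ge\frac2\eta,\qquad\kappa\ge\frac{b_4}{c_3}\ge8\rho .
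\]
Also $A_s\le L_3^2u^2$ in each round. Summing \eqref{descent} over $s=1,\dots,T$ now gives all four bounds, with $c_2'=1/(9\eta)$ and $c_3'=\rho/(72L_3^2)$.
\end{proof}

Theorem~\ref{recover} consists of the assertions of Theorems~1--3 of \cite{zhu} with the nonnegative multiples of $c_h^2$ deleted from the right-hand sides. In particular, it implies \eqref{old}.

\begin{remark}
Without the blocks $U_p$, the iteration is the method of \cite{zhang} with full gradients. Suppose that the losses $f_p(V)$ have $L$-Lipschitz gradients, $h$ is proper, closed, and convex, $V^1\in\operatorname{dom}h$, and $F$ is bounded below. If $L\eta\le1/10$ and $\eta_g\ge3/2$, the proof of Theorem~\ref{main} applies with $u=0$, $R_U^s=0$, and $\delta=Ld$. In Step~1, the change of the smooth part is then at most $\langle H,W\rangle+\frac L2w^2$. We obtain $\sum_sR_V^s\le2\Phi^1/\eta$. Thus, for full gradients, the subgradient error term in \cite[Theorem~3.5]{zhang} can also be dropped.
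\end{remark}

\section{Conclusion}\label{sec4}

In the algorithm of Zhu et al., the local copies follow a proximal path that stays within one server step of the old and the new shared matrix. This reduces the drift analysis to one scalar inequality. It gives their convergence theorem under fewer assumptions and with no residual error. Like the original analysis, ours uses exact gradients and exact solutions of the basis subproblems. Stochastic gradients and inexact basis updates are left for future work.

\begin{thebibliography}{99}

\bibitem{ding} C. Ding, T. Li, W. Peng, and H. Park. Orthogonal nonnegative matrix tri-factorizations for clustering. In \emph{Proceedings of KDD}, 2006.

\bibitem{zhu} Y. Zhu, X. Xiu, Y. Xiong, and W. Liu. An alternating minimization algorithm for federated sparse orthogonal nonnegative matrix factorization. arXiv:2610.21455, 2026.

\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In \emph{Proceedings of ICML}, 2020.

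\bibitem{zhang} J. Zhang, J. Hu, and M. Johansson. Non-convex composite federated learning with heterogeneous data. arXiv:2502.03958, 2025.

\bibitem{qiu} P. Qiu, C. Ouyang, Y. Xiong, K. You, W. Liu, and Y. Shi. Compressed proximal federated learning for non-convex composite optimization on heterogeneous data. arXiv:2603.07654, 2026.

\bibitem{huang} K. Huang, S. Pu, and K. H. Johansson. Achieving linear speedup for composite federated learning. arXiv:2602.03357, 2026.

\bibitem{dai} S. Dai, J. Pan, and M. Yan. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

\bibitem{reddi} S. J. Reddi, S. Sra, B. P\'oczos, and A. J. Smola. Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{attouch} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka--{\L}ojasiewicz inequality. \emph{Mathematics of Operations Research}, 35(2):438--457, 2010.

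\bibitem{nesterov} Y. Nesterov. Gradient methods for minimizing composite functions. \emph{Mathematical Programming}, 140:125--161, 2013.

\bibitem{beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\end{thebibliography}

\appendix

\section{The proof of Lemma~\ref{drift}}\label{appA}

\begin{proof}
Any two of $\mathbf U^{s,0},\dots,\mathbf U^{s,\tau}$ are at distance at most $\sum_k\|\Delta\mathbf U^{s,k}\|\le\sqrt\tau\,u$. By the Lipschitz bounds on $\nabla_Vf_p$, each $\mathbf G^{s,k}$ is therefore within $\delta$ of both $\mathbf H^s$ and $\mathbf H^{s+1}$, and so is their mean $\mathbf G^s$. This gives the first claim. It also gives the second, since $\mathbf E^{s+1}=(I-\Pi)(\mathbf H^{s+1}-\mathbf G^s)$ by \eqref{server}.

For the third claim, let $Y_t=\mathcal P_t(V^s-t\Pi\mathbf G^s)$ and $Y_0=V^s$. Then $Y_\eta=V^{s+1}$ by \eqref{server}. For $0\le k<\tau$ we have $k\alpha<a\le\eta$, so Lemma~\ref{path} shows that $Y_{k\alpha}$ is within $w$ of both $V^s$ and $V^{s+1}$. By \eqref{Vstep} and nonexpansiveness,
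\begin{align*}
\|\mathbf V^{s,k}-Y_{k\alpha}\|
&\le\alpha\sum_{l=0}^{k-1}\|\mathbf G^{s,l}+\mathbf C^s-\Pi\mathbf G^s\|\\
&=\alpha\sum_{l=0}^{k-1}\|\mathbf E^s+(\mathbf G^{s,l}-\mathbf H^s)+\Pi(\mathbf H^s-\mathbf G^s)\|
\le e_s+2a\delta .
\end{align*}
The triangle inequality gives $d\le w+e_s+2a\delta$.
\end{proof}

\section{The proof of Lemma~\ref{basis}}\label{appB}

\begin{proof}
The function $J(U)=f_p(U,V^{s+1})-f_p(U,V_p^{s,k})$ is quadratic, so the trapezoidal rule is exact for its gradient. With Assumption~\ref{a1}, this gives
\[
J(U_p^{s,k+1})-J(U_p^{s,k})
=\tfrac12\big\langle\nabla J(U_p^{s,k})+\nabla J(U_p^{s,k+1}),\Delta U_p^{s,k}\big\rangle
\le L_1\|V^{s+1}-V_p^{s,k}\|_F\|\Delta U_p^{s,k}\|_F .
\]
By Assumption~\ref{a2}, the update \eqref{Ustep} lowers $f_p(\cdot,V_p^{s,k})$ by at least $\frac\rho2\|\Delta U_p^{s,k}\|_F^2$. Combining these facts, averaging over $p$, and applying the Cauchy--Schwarz inequality, we get
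\[
F(\mathbf U^{s,k},V^{s+1})-F(\mathbf U^{s,k+1},V^{s+1})\ge\frac\rho2\|\Delta\mathbf U^{s,k}\|^2-L_1d\,\|\Delta\mathbf U^{s,k}\| .
\]
Summation over $k$ proves the first claim. The optimality condition of \eqref{Ustep} at $k=\tau-1$ is
\[
-\nabla_Uf_p(U_p^{s,\tau},V_p^{s,\tau-1})-\rho\,\Delta U_p^{s,\tau-1}\in N_{\mathcal O_p}(U_p^{s,\tau}).
\]
Hence the $p$th distance in $R_U^s$ is at most $\rho\|\Delta U_p^{s,\tau-1}\|_F+L_1\|V_p^{s,\tau-1}-V^s\|_F$. Taking the root mean square over $p$ proves the second claim.
\end{proof}

\end{document}
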